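# Complexity of Approximating Existential Positive First-Order Logic over Rings and Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodirsky, Hermann and Richoux proved an analogue of Cook's theorem for every structure $\Gamma$ of finite relational signature that is not locally refutable: its existential positive theory is complete for the class $\mathrm{CSP}(\Gamma)_{\mathrm{NP}}$. We ask whether the analogue of the PCP theorem holds, that is, whether the problem stays complete under the promise that a constant fraction of the clauses of a false sentence must fail. Among structures that are not locally refutable, we prove this for all rings and all virtually solvable groups with finitely many constants, for ordered, valued and differential fields, and for the real exponential field. For systems of equations, a single reduction works for all rings at once. For arbitrary groups the answer is negative: there is an infinitely generated group with one constant whose existential positive theory is undecidable, while each of its gap problems is in PSPACE.

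**Key words:** Existential Positive First-Order Logic, Hardness of Approximation, Equations over Rings and Groups

## 1 Introduction

We consider an approximate form of model checking over a fixed, possibly infinite, structure $\Gamma$. Signatures are finite and relational, and operations and constants are represented by their graphs. A *$q$-clause* is a disjunction of at most $q$ atomic formulas, or *atoms*. For an integer $q\ge1$ and a rational $\varepsilon>0$ we have the following promise problem.

> **Problem:** $\mathrm{Gap}_{q,\varepsilon}(\Gamma)$
>
> *Input:* A sentence $\exists\bar x.\,\varphi_1\wedge\dots\wedge\varphi_m$, where the $\varphi_i$ are $q$-clauses, not necessarily distinct.
>
> *Promise:* The sentence is true in $\Gamma$, or every assignment violates at least $\varepsilon m$ clauses.
>
> *Question:* Is the sentence true in $\Gamma$?

Reductions to this problem must respect the promise. An algorithm for it need only be correct on inputs that satisfy the promise.

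The problem is a restriction of $\mathrm{ExPos}(\Gamma)$, which asks whether a sentence built from atoms by $\wedge$, $\vee$ and $\exists$ holds in $\Gamma$. Formulas of this kind without $\vee$ are *primitive positive*, and $\mathrm{CSP}(\Gamma)$ is the restriction to primitive positive sentences. The class $\mathrm{CSP}(\Gamma)_{\mathrm{NP}}$ consists of the problems with a non-deterministic polynomial-time many-one reduction to $\mathrm{CSP}(\Gamma)$. The structure $\Gamma$ is *locally refutable* if every conjunction of satisfiable atoms is satisfiable.

Bodirsky, Hermann and Richoux [5] proved that $\mathrm{ExPos}(\Gamma)$ is in LogSpace when $\Gamma$ is locally refutable, and otherwise complete for $\mathrm{CSP}(\Gamma)_{\mathrm{NP}}$ under deterministic polynomial-time many-one reductions. Thus Cook's theorem holds over every structure that is not locally refutable. Does the PCP theorem hold there too, in the sense that some $\mathrm{Gap}_{q,\varepsilon}(\Gamma)$ is complete for the same class?

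For finite $\Gamma$ this follows from the classical PCP theorem [1, 8]. For infinite $\Gamma$ some hypothesis is needed. Let $\Gamma$ be the disjoint union of the directed cycles whose lengths form an undecidable set of odd primes containing $3$. Then $\mathrm{CSP}(\Gamma)$ is undecidable. Given $\varepsilon$, choose $k>\max(3,1/\varepsilon)$, delete a random arc from each cycle longer than $k$, and wind the remaining path around the $3$-cycle. Each true atom stays true with probability at least $1-1/k$. So a true sentence has an assignment into a fixed finite substructure that violates fewer than $\varepsilon m$ clauses, and $\mathrm{Gap}_{q,\varepsilon}(\Gamma)$ is in NP.

In this paper we show that the PCP theorem holds over all rings, over all virtually solvable groups, and over many of their expansions. No computability or finite generation is assumed. We also show that a group operation alone does not suffice.

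The earlier results of this kind that we know for infinite structures concern the real and complex numbers. Baartse and Meer [2] proved PCP theorems in the Blum–Shub–Smale model. The closest work is Stade's PCP theorem for the existential theory of the reals [16], with variables in $[1/2,2]$. Dorfer et al. [9] transferred it to unbounded variables and to geometric problems.

Like Baartse, Meer and Stade, we use Dinur's gap amplification [8], which reduces the task to constructing testers of unrestricted size. Like Stade, we use the form due to Radhakrishnan [13], which is independent of the alphabet. Stade's test for linear constraints works over every abelian group, but his treatment of polynomial constraints uses the multiplicative group of the reals. Our additions are a way of adjoining relations to a tester one at a time, a tester for disjunctions that needs only a group operation, and the group that serves as a counterexample.

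## 2 Main Result

A *group expansion* is a structure with a distinguished relation $xy=z$ that is the graph of a group operation. We write $e$ for the neutral element. The atom $xx=x$ expresses $x=e$, so equality is primitive positive definable, and we use it freely.

**Definition 1.** A submonoid $R$ of a monoid $M$ is *unitary* if, whenever two of $a$, $b$, $ab$ lie in $R$, so does the third. A monoid is *definable* in a structure with domain $D$ if its carrier is a subset of some $D^k$, and its carrier, the graph of its product and its neutral element have primitive positive definitions.

**Definition 2.** A structure is *admissible* if it is obtained from a virtually solvable group by finitely many steps, each adding one of the following relations:

- a constant, that is, a unary relation $\{c\}$;
- when the group is abelian, the graph of a binary operation that is additive in each argument;
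- a unitary submonoid of a monoid that is definable in the structure built so far.

Every ring with finitely many constants is admissible. It need not be commutative or associative, or have a unit. Subgroups of powers of the underlying group are unitary, so we may add subrings, ideals, valuation rings, endomorphisms and derivations. In an integral domain with the constant $1$, the set $\{x:x\ne0\}$ is unitary in the multiplicative monoid, and so is $\{x:x>0\}$ if the domain is ordered. The graph of $\exp$ is unitary in $(\mathbb R,+)\times(\mathbb R,\cdot)$, and likewise over $\mathbb C$.

The next two theorems are proved in Section 3.

**Theorem 3.** *Let $\Gamma$ be admissible and not locally refutable. Then, for some $\varepsilon>0$, the problem $\mathrm{Gap}_{2,\varepsilon}(\Gamma)$ is complete for $\mathrm{CSP}(\Gamma)_{\mathrm{NP}}$ under polynomial-time many-one reductions. If $\Gamma$ expands a ring without zero divisors, with addition as its group operation, then the same holds for $\mathrm{Gap}_{1,\varepsilon}(\Gamma)$.*

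For example, order and disequality have existential positive definitions in the real exponential field. Hence the full existential theory of that field reduces in polynomial time to the gap problem for equations of the forms $x=1$, $x+y=z$, $xy=z$ and $\exp(x)=y$.

A *system* is a finite list of atoms over a finite set of variables. For a non-empty system $S$, let $\mathrm{unsat}_\Gamma(S)$ be the least fraction of its atoms violated by an assignment in $\Gamma$. For systems, the reduction can be chosen independently of the ring.

**Theorem 4.** *Fix $k$ and $d$. Let $\mathcal K$ be the class of all rings with $k$ constants, or the class of all solvable groups of derived length at most $d$ with $k$ constants. There are $\varepsilon>0$ and a polynomial-time map $S\mapsto S^*$ on non-empty systems such that, for every $\Gamma\in\mathcal K$:*

- *if $S$ is satisfiable in $\Gamma$, then so is $S^*$;*
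- *otherwise, $\mathrm{unsat}_\Gamma(S^*)\ge\varepsilon$.*

In particular, over every ring with $1$, Hilbert's tenth problem for systems with integer coefficients is equivalent to its gap version, with one absolute constant $\varepsilon$.

Section 4 shows that the assumption on the group cannot be dropped.

**Theorem 5.** *There are a recursively presented, infinitely generated group $G$ and an element $c\in G$ such that $\Gamma=(G;\,xy=z,\ x=c)$ is not locally refutable, $\mathrm{CSP}(\Gamma)$ is undecidable, and $\mathrm{Gap}_{q,\varepsilon}(\Gamma)$ is in PSPACE for each fixed $q$ and $\varepsilon>0$.*

## 3 Proof

We first construct testers, with no regard for their size, and then use them to amplify the gap. The following observation is the random subproduct lemma [3], stated for monoids. See [6] for its interpretation as a non-commutative Hadamard code. For $I\subseteq[n]=\{1,\dots,n\}$, write $a_I$ for the product of the $a_i$ with $i\in I$, in increasing order of $i$.

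**Lemma 6.** *Let $R$ be a unitary submonoid of $M$. If $a_1,\dots,a_n\in M$ do not all lie in $R$, then $a_I\notin R$ for at least half of the sets $I\subseteq[n]$.*

*Proof:* Let $i$ be the last index with $a_i\notin R$. Two sets that differ only in $i$ give products $uv$ and $ua_iv$ with $v\in R$. If both products were in $R$, then $u$ and $ua_i$ would be in $R$, and hence so would $a_i$. □

A *random test of size $s$* is a finitely supported distribution, with rational probabilities, on primitive positive formulas with at most $s$ atoms. We *flatten* it to a system as follows. List the formulas with the appropriate multiplicities, pad each to exactly $s$ atoms by repetition, rename the quantified variables apart, and drop the quantifiers. An assignment that always passes the test extends to a solution of this system. If an assignment fails the test with probability $\beta$, then each of its extensions violates at least a fraction $\beta/s$ of the system.

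The next notion is a variant of the assignment testers used in [8].

**Definition 7.** Let $\mathcal K$ be a class of group expansions with a common signature. An *$\eta$-tester* for a system $\varphi$ consists of a non-empty system $T$ and, for each variable $x$ of $\varphi$, a non-empty list $P_x$ of pairs of variables of $T$. In every $\Gamma\in\mathcal K$ it must satisfy:

- **(T1)** For each solution $a$ of $\varphi$ there is a solution $f$ of $T$ such that $f(y)f(y')^{-1}=a(x)$ for all $x$ and all $(y,y')\in P_x$.
- **(T2)** If $f$ violates less than a fraction $\eta$ of $T$, then $\varphi$ has a solution $a$ such that, for each $x$, we have $f(y)f(y')^{-1}=a(x)$ for at least half of the pairs in $P_x$.

We call $\mathcal K$ *locally testable* if, for some $\eta>0$, every system has an $\eta$-tester.

A test *reads* $x$ by choosing $(y,y')\in P_x$ at random and introducing a quantified variable $z$ with the atom $zy'=y$. In the situation of (T2), this forces $z=a(x)$ with probability at least $1/2$.

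Our starting point is the homomorphism test of Blum, Luby and Rubinfeld [4], run on a Følner set. For abelian groups, compare Stade's code on boxes in $\mathbb Z^n$ [16].

**Lemma 8.** *A variety of groups whose finitely generated members are amenable is locally testable.*

*Proof:* Put $\eta=1/20$. Let $\varphi$ be a system of atoms $x_ix_j=x_k$. Let $H$ be the group that $\varphi$ presents within the variety, and let $s_i\in H$ be the image of $x_i$. By Følner's criterion, there is a finite non-empty $F\subseteq H$ with $|s_iF\setminus F|\le\eta|F|$ for all $i$. Using variables $y_g$ indexed by elements of $H$, define
$$T=\bigl(y_u\,y_{u^{-1}v}=y_v\bigr)_{u,v\in F},\qquad P_{x_i}=\bigl((y_{s_iu},y_u)\bigr)_{u\in F}.$$
A solution of $\varphi$ in a group $G$ of the variety induces a homomorphism $h\colon H\to G$. The assignment $y_g\mapsto h(g)$ proves (T1).

For (T2), abbreviate $f(y_g)$ to $f(g)$. Fix $i$ and choose $u,v\in F$ independently and uniformly. With probability at least $1-4\eta$, both $s_iu$ and $s_iv$ lie in $F$, and the atoms indexed by $(u,v)$ and $(s_iu,s_iv)$ hold. In that case
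$$f(u)^{-1}f(v)=f(u^{-1}v)=f(s_iu)^{-1}f(s_iv),$$
and so $f(s_iu)f(u)^{-1}=f(s_iv)f(v)^{-1}$. Fixing a suitable $v$, we obtain $a_i\in G$ such that $f(s_iu)=a_if(u)$ for at least a fraction $1-4\eta$ of all $u\in F$.

It remains to see that $x_i\mapsto a_i$ satisfies each atom $x_ix_j=x_k$ of $\varphi$. With probability at least $1-13\eta>0$, a random $u\in F$ satisfies $s_ju\in F$ and
$$f(s_ku)=a_kf(u),\qquad f(s_ju)=a_jf(u),\qquad f(s_is_ju)=a_if(s_ju).$$
Since $s_is_j=s_k$, we get $a_ia_j=a_k$. □

To adjoin a relation, we turn one violation of it into many.

**Definition 9.** Let $\mathcal K'$ be a class of structures $(\Gamma,R)$, where $\Gamma$ is a group expansion and $R$ is $k$-ary. We call $R$ *batchable* if there is $\gamma>0$ with the following property. For every $n\ge1$ there are a system $\theta$ not mentioning $R$, with $kn$ distinguished variables forming $k$-tuples $\bar x_1,\dots,\bar x_n$, and a non-empty list $Z$ of $k$-tuples of its variables, such that in every member of $\mathcal K'$:

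- **(B1)** Every assignment of tuples from $R$ to $\bar x_1,\dots,\bar x_n$ extends to a solution of $\theta$ that maps all tuples of $Z$ into $R$.
- **(B2)** A solution of $\theta$ that maps some $\bar x_i$ outside $R$ maps at least a fraction $\gamma$ of $Z$ outside $R$.

**Lemma 10.** *If $R$ is batchable and the class of the reducts $\Gamma$ is locally testable, then $\mathcal K'$ is locally testable.*

*Proof:* Suppose that the reducts have $\eta$-testers. Put
$$\eta'=\frac{\min(\eta,\gamma2^{-k})}{2(k+1)}.$$
Write a given system as $\varphi=\varphi_0\wedge R(\bar x_1)\wedge\dots\wedge R(\bar x_n)$, where $\varphi_0$ does not mention $R$. We may assume $n\ge1$. Substitute these tuples into $\theta$ and $Z$, keeping the other variables of $\theta$ fresh. Take an $\eta$-tester $(T,(P_x))$ for $\varphi_0\wedge\theta$.

Consider the following test of size $k+1$. With probability $1/2$, check a random atom of $T$. Otherwise, choose a random tuple from $Z$, read its $k$ entries independently, and check that the result lies in $R$. The new tester consists of the flattened test and the old lists $P_x$.

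Condition (T1) follows from (B1). Suppose that $f$ violates less than a fraction $\eta'$ of the new system. Then $f$ fails each branch of the test with probability less than $\min(\eta,\gamma2^{-k})$. By the first branch, (T2) provides a solution $a$ of $\varphi_0\wedge\theta$. If $a$ violated some $R(\bar x_i)$, then by (B2) the second branch would fail with probability at least $\gamma2^{-k}$. Hence $a$ solves $\varphi$. □

**Lemma 11.** *Constants, and biadditive operations on abelian groups, are batchable in any class. A unitary submonoid $R$ of a monoid definable in $\Gamma$ is batchable in $\{(\Gamma,R)\}$.*

*Proof:* For a constant, let $\theta$ say $x_1=\dots=x_n$, and let $Z=(x_1)$. Here $\gamma=1$.

For a unitary submonoid, let $\theta$ say that all $\bar x_i$ lie in the monoid, and let it introduce variables for all subproducts $\bar x_I$. Let $Z$ list these subproducts. Then (B1) is clear, and Lemma 6 gives (B2) with $\gamma=1/2$.

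For a biadditive operation $*$ we use the tensor test of [1], writing the group additively. Given triples $(x_i,y_i,z_i)$, put $z_{ii}=z_i$ and take fresh variables $z_{ij}$ for $i\ne j$. Let $\theta$ introduce variables for the entries of the triples
$$\Bigl(\sum_{i\in I}x_i,\ \sum_{j\in J}y_j,\ \sum_{i\in I}\sum_{j\in J}z_{ij}\Bigr),\qquad I,J\subseteq[n],$$
and let $Z$ list these triples. For (B1), set $z_{ij}=x_i*y_j$.

For (B2), put $d_{ij}=x_i*y_j-z_{ij}$. The triple indexed by $I,J$ lies in the graph of $*$ exactly when $\sum_{i\in I}\sum_{j\in J}d_{ij}=0$. If some $d_{ii}$ is non-zero, apply Lemma 6 to the subgroup $\{0\}$, first for $J$ and then for $I$. The sum is non-zero for at least a quarter of the pairs $I,J$. □

Disjunctions need a separate argument, since in general they cannot be expressed by equations. We reduce them to the relation
$$O=\{(x,y): x=e\ \vee\ y=e\}.$$
The construction resembles a dictatorship test. It provides one block of variables for each way of choosing the disjuncts, and checks that at most one block is in use.

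**Lemma 12.** *The relation $O$ is batchable over every class of group expansions.*

*Proof:* Given pairs $(x_i,y_i)$ for $i\in[n]$, take a variable $w_{\sigma,i}$ for every $\sigma\subseteq[n]$ and $i\in[n]$. All products below follow one fixed order of these variables. The system $\theta$ says that
$$x_i=\prod_{\sigma\ni i}w_{\sigma,i},\qquad y_i=\prod_{\sigma\not\ni i}w_{\sigma,i}\qquad(i\in[n]).$$
For every family $B$ of subsets of $[n]$ and every set $I$ of pairs $(\sigma,i)$, it also introduces
$$u_{B,I}=\prod_{(\sigma,i)\in I,\ \sigma\in B}w_{\sigma,i},\qquad v_{B,I}=\prod_{(\sigma,i)\in I,\ \sigma\notin B}w_{\sigma,i}.$$
Let $Z$ list all pairs $(u_{B,I},v_{B,I})$.

For (B1), let $\sigma=\{i:x_i\ne e\}$. Put $w_{\sigma,i}=x_i$ for $i\in\sigma$ and $w_{\sigma,i}=y_i$ for $i\notin\sigma$. Put $w_{\tau,i}=e$ for all $\tau\ne\sigma$. This gives a solution of $\theta$, because $y_i=e$ for $i\in\sigma$. Depending on whether $\sigma\in B$, one of $u_{B,I}$ and $v_{B,I}$ equals $e$.

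For (B2), suppose that $x_i\ne e$ and $y_i\ne e$. Then there are $\sigma\ni i$ and $\tau\not\ni i$ with $w_{\sigma,i}\ne e$ and $w_{\tau,i}\ne e$. A random $B$ contains exactly one of $\sigma,\tau$ with probability $1/2$. For such a $B$ and a random $I$, the elements $u_{B,I}$ and $v_{B,I}$ are independent. By Lemma 6, each differs from $e$ with probability at least $1/2$. So we may take $\gamma=1/8$. □

We now amplify the gap, following Dinur [8] and Radhakrishnan [13]. We give the argument in full, because the reduction must stay within the signature and be the same for the whole class.

**Proposition 13.** *The conclusion of Theorem 4 holds for every locally testable class $\mathcal K$.*

*Proof:* It suffices to find constants $K$ and $0<\varepsilon\le1$ and a polynomial-time map $S\mapsto S'$ with $|S'|\le K|S|$ that, in each $\Gamma\in\mathcal K$, preserves satisfiability and satisfies
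$$\mathrm{unsat}_\Gamma(S')\ge\min\bigl(2\,\mathrm{unsat}_\Gamma(S),\varepsilon\bigr).\tag{1}$$
Indeed, an unsatisfiable system with $m$ atoms has $\mathrm{unsat}_\Gamma\ge1/m$, and $\lceil\log_2m\rceil$ iterations take polynomial time.

Assume that $\mathcal K$ has $\eta$-testers, with $\eta\le1/8$ rational. Let $r$ be the maximal arity in the signature. Write $S=(\alpha_v)_{v\in V}$ with $|V|=m$.

*The graph.* We regard a multigraph as a symmetric non-negative integer matrix whose entries count arcs. For some constant $d$, one can construct in polynomial time $d$-regular multigraphs of every order whose transition matrices have norm at most $1/2$ on functions of mean zero. (Add loops to the expanders in [8, Section 2] and take a fixed power.) In such an expander, at least $d|X|/4$ arcs leave each set $X$ that contains at most half of the vertices.

For a variable $x$, let $V_x$ be the set of those $v$ for which $x$ occurs in $\alpha_v$. Superimpose an expander on $V$ and an expander on each $V_x$, and add loops until all degrees equal $\Delta=(r+2)d$. Every vertex has at least $d$ loops. On functions of mean zero, the transition matrix $W$ of this graph has norm at most $\lambda=1-1/(2r+4)$.

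*The test.* Let $t$ be a constant to be chosen later, and order the variables of $S$. For $u\in V$, let $X_u$ be the set of variables of the atoms $\alpha_v$ with $v$ at distance at most $t$ from $u$. Let $\varphi_u$ consist of these atoms, together with atoms that introduce a variable $z_I$ for the ordered product of each $I\subseteq X_u$.

Take $\eta$-testers $(T_u,(P^u_x))$ for the systems $\varphi_u$, on disjoint sets of variables. Up to renaming, only finitely many systems can occur as $\varphi_u$, so the testers can be looked up in a fixed finite table. The test is as follows.

1. Choose $\ell\in[2t-1]$ uniformly, and a random walk $u=v_0,v_1,\dots,v_\ell=u'$ with uniform starting vertex.
2. Check a random atom of $T_u$ and a random atom of $T_{u'}$.
3. Choose a random $I\subseteq X_u\cap X_{u'}$. Read $z_I$ independently from the two testers, and check that the results agree.

Step 3 needs two atoms with a shared quantified variable, so the test has size $4$. All its probabilities are multiples of $1/(K'm)$ for a constant $K'$. Let $S'$ be the flattened test, which has $4K'm$ atoms. By (T1), a solution of $S$ yields a solution of $S'$.

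*Soundness.* Fix $\Gamma\in\mathcal K$ with $\delta=\mathrm{unsat}_\Gamma(S)>0$, and an assignment $f$ to the variables of $S'$. Call $u$ *bad* if $f$ violates at least a fraction $\eta$ of $T_u$. For every other $u$, fix a solution $a_u$ of $\varphi_u$ as in (T2). Call a walk *faulty* if one of its ends $u,u'$ is bad, or if $a_u$ and $a_{u'}$ differ on $X_u\cap X_{u'}$.

In the first case, step 2 fails with probability at least $\eta$. In the second, Lemma 6, applied to the diagonal subgroup of the square of the group, gives $a_u(z_I)\ne a_{u'}(z_I)$ for at least half of all $I$. Step 3 then fails with probability at least $1/8$. Hence
$$\Pr[f\text{ fails the test}]\ge\eta\Pr[\text{the walk is faulty}].\tag{2}$$

For $v$ at distance at most $t$ from $u$, the *opinion* of $u$ about $v$ is $\bot$ if $u$ is bad. Otherwise it is the restriction of $a_u$ to the variables of $\alpha_v$, and so satisfies $\alpha_v$. Two opinions *conflict* if one of them is $\bot$ or if they differ on a common variable. A *random opinion* about $v$ is that of the end of a random walk from $v$ whose length is uniform in $\{0,\dots,t-1\}$.

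Let $E$ be the set of arcs $(v,v')$ for which independent random opinions about $v$ and $v'$ conflict with probability at least $1/4$. Put $\mu=|E|/(\Delta m)$. We claim that
$$\mu\ge\frac{\delta}{(r+2)(8r+21)}.\tag{3}$$

Let $U$ be the set of vertices about which no opinion other than $\bot$ has probability at least $1/2$. Every loop at a vertex of $U$ lies in $E$, so $|E|\ge d|U|$. For $v\notin U$, let $b_v\ne\bot$ be an opinion of probability at least $1/2$. For $v\in U$, let $b_v$ be any assignment to the variables of $\alpha_v$.

Let $a(x)$ be a most frequent value among the $b_v(x)$ with $v\in V_x$. Since $a$ violates at least $\delta m$ atoms, at least $\delta m-|U|$ pairs $(v,x)$ have $b_v(x)\ne a(x)$. Each value other than $a(x)$ is taken on at most half of $V_x$. By expansion, at least $d(\delta m-|U|)/4$ arcs $(v,v')$ therefore have $b_v$ and $b_{v'}$ differing on a common variable. At most $2\Delta|U|$ of these arcs meet $U$, and the others lie in $E$. Thus
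$$|E|\ge\max\Bigl(d|U|,\ \frac d4\bigl(\delta m-(8r+17)|U|\bigr)\Bigr)\ge\frac{d\,\delta m}{8r+21},$$
which proves (3).

For the walk in step 1, let $N$ count the pairs $(j,j')\in\{0,\dots,t-1\}^2$ such that:

- $j+j'+1=\ell$;
- the arc from $v_j$ to $v_{j+1}$ lies in $E$;
- the opinion of $u$ about $v_j$ conflicts with the opinion of $u'$ about $v_{j+1}$.

If $N>0$, the walk is faulty. For fixed $j,j'$ and $\ell=j+j'+1$, the arc in question is uniformly distributed. Given this arc, the two remaining parts of the walk are independent random walks of lengths $j$ and $j'$ from its ends. Summing over $j$ and $j'$ gives
$$\mathbb E[N]\ge\frac{t^2}{2t-1}\cdot\frac\mu4\ge\frac{t\mu}8.$$

On the other hand, $N$ is at most the number of arcs from $E$ on the walk extended to length $2t$. Let $g(v)$ and $g'(v)$ be the fractions of the arcs entering and leaving $v$ that lie in $E$. Both functions take values in $[0,1]$ and have mean $\mu$. With the inner product of the uniform distribution, the arcs at positions $i$ and $i+k$ both lie in $E$ with probability
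$$\langle g,W^{k-1}g'\rangle\le\mu^2+\lambda^{k-1}\mu.$$
Consequently
$$\mathbb E[N^2]\le2t\mu\Bigl(1+4t\mu+\frac2{1-\lambda}\Bigr)=2t\mu\,(4r+9+4t\mu).$$
The Cauchy–Schwarz inequality and (3) now give
$$\Pr[N>0]\ge\frac{t\mu}{128\,(4r+9+4t\mu)}\ge\kappa\min(t\delta,1)$$
for a rational $\kappa\in(0,1]$ that depends only on $r$. By (2), we have $\mathrm{unsat}_\Gamma(S')\ge(\eta\kappa/4)\min(t\delta,1)$. So (1) holds with $t=\lceil8/(\eta\kappa)\rceil$ and $\varepsilon=\eta\kappa/4$. □

*Proof of Theorem 4:* The abelian groups, and the solvable groups of derived length at most $d$, form varieties of amenable groups. By Lemmas 8, 10 and 11, both classes in the statement are locally testable. Apply Proposition 13. □

*Proof of Theorem 3:* The underlying group has a normal solvable subgroup, say of derived length $d$, with finite quotient $F$. It lies in the variety of extensions of groups of derived length at most $d$ by groups from the variety generated by $F$. A finite group generates a locally finite variety, so the finitely generated extensions of this kind are virtually solvable, and hence amenable. Lemmas 8, 10, 11 and 12 show that $\{(\Gamma,O)\}$ is locally testable.

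Next we reduce $\mathrm{ExPos}(\Gamma)$ to the satisfiability of systems over $(\Gamma,O)$. Since $\Gamma$ is not locally refutable, it has a non-empty relation $Q$, of arity $k$ say, that does not contain $\bar e=(e,\dots,e)$. Write the input as $\exists\bar x.\psi$ with $\psi$ quantifier-free. For each occurrence $\chi$ of a subformula of $\psi$, take a $k$-tuple $\bar b_\chi$ of fresh variables. Impose $Q(\bar b_\psi)$ and the following conditions.

- If $\chi=\chi_1\wedge\chi_2$, require $\bar b_{\chi_1}=\bar b_{\chi_2}=\bar b_\chi$.
- If $\chi=\chi_1\vee\chi_2$, require $\bar b_{\chi_1}\bar b_{\chi_2}=\bar b_\chi$, coordinatewise.
- If $\chi$ is an atom whose relation is empty, require $\bar b_\chi=\bar e$.
- If $\chi=R(x_1,\dots,x_l)$ with $R$ non-empty, take fresh variables $x'_j,w_j$. Require $R(x'_1,\dots,x'_l)$, and require $x_jw_j=x'_j$ and $O(b_{\chi,i},w_j)$ for all $i\le k$ and $j\le l$.

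In a solution, $\bar b_\chi\ne\bar e$ implies that $\chi$ is true, by induction on $\chi$. Hence $\psi$ is true.

Conversely, suppose that $\psi$ is true under some assignment. Give $\bar b_\psi$ a value in $Q$. Pass this value down to both parts of a conjunction and to one true part of a disjunction, and give all other tuples the value $\bar e$. At the atoms reached, put $x'_j=x_j$. At the other atoms with non-empty relation $R$, choose any $(x'_1,\dots,x'_l)\in R$. With $w_j=x_j^{-1}x'_j$, this is a solution.

Apply Proposition 13 to this system, and replace each atom $O(x,y)$ in the result by the $2$-clause $xx=x\vee yy=y$. This reduces $\mathrm{ExPos}(\Gamma)$ to $\mathrm{Gap}_{2,\varepsilon}(\Gamma)$. By [5], the former problem is complete for $\mathrm{CSP}(\Gamma)_{\mathrm{NP}}$. The latter is a restriction of it, so it is complete too.

In a ring without zero divisors, $O(x,y)$ is equivalent to $\exists z\,(x\cdot y=z\wedge z+z=z)$. Flattening then removes all disjunctions, at the cost of halving $\varepsilon$. □

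## 4 Structures Without a PCP Theorem

In this section we show that neither the group nor the added relations in Definition 2 can be arbitrary. We begin with the group.

For an odd prime $p$, let
$$B_p=\langle x_1,\dots,x_p\mid x_1^p=\dots=x_p^p=e\rangle,\qquad c=x_1\cdots x_p.$$
The subgroup $C=\langle c\rangle$ is infinite cyclic. For a set $L$ of odd primes, let $G_L$ be the free product of the groups $B_p$ with $p\in L$, amalgamated over $C$. We put $G_\emptyset=C$.

Every homomorphism from $B_p$ to $C$ is trivial. There are nevertheless random maps that fix $C$ and respect any given product with high probability. We obtain them from split quasimorphisms of the kind studied by Rolli [14], corrected so as to commute with multiplication by $C$.

**Lemma 14.** *There are maps $\sigma_1,\dots,\sigma_p\colon B_p\to C$ that fix $C$ pointwise and satisfy*
$$\sigma_i(c^ab\,c^{a'})=c^a\sigma_i(b)\,c^{a'},\qquad\sigma_i(b^{-1})=\sigma_i(b)^{-1}\tag{4}$$
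*for all $b\in B_p$ and $a,a'\in\mathbb Z$. Moreover, for all $b,b'\in B_p$, at most $13$ indices $i$ have $\sigma_i(bb')\ne\sigma_i(b)\sigma_i(b')$.*

*Proof:* Write $b$ as a reduced word in the free product, with exponents strictly between $-p/2$ and $p/2$. Put $s_i(b)=c^n$, where $n$ is the sum of the exponents of $x_i$ in this word. Then $s_i$ fixes $C$ and commutes with inversion. When two reduced words are multiplied, some syllables cancel in inverse pairs, and at most one further pair merges. Therefore $s_i(bb')=s_i(b)s_i(b')$ for all but at most one $i$.

Let $\Lambda$ be the group of permutations $b\mapsto c^ab^{\pm1}c^{a'}$ of $B_p$. It acts on $C\cong\mathbb Z$ by translations and reflections. For each $\pi\in\Lambda$ and $b\in B_p$,
$$s_i(\pi b)=\pi s_i(b)\quad\text{for all but at most two }i.\tag{5}$$

Choose a representative $b_0$ of each orbit, and let $\Lambda_0$ be its stabilizer. By (5) and $p\ge3$, each element of $\Lambda_0$ fixes a point of $C$. So $\Lambda_0$ induces no non-trivial translation of $C$, and hence at most one reflection. By (5) again, $s_i(b_0)$ is fixed by all of $\Lambda_0$ for all but at most two $i$.

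For these indices put $\sigma_i(b_0)=s_i(b_0)$. For the exceptional ones, let $\sigma_i(b_0)$ be any point of $C$ fixed by $\Lambda_0$. Then $\sigma_i(\pi b_0)=\pi\sigma_i(b_0)$ is well defined and satisfies (4). By (4), $\sigma_i(e)$ is its own inverse. So $\sigma_i(e)=e$, and $\sigma_i$ fixes $C$.

For each $b$, we have $\sigma_i(b)=s_i(b)$ for all but at most four $i$. Applying this to $b$, $b'$ and $bb'$ gives the bound $3\cdot4+1=13$. □

**Lemma 15.** *Let $k\ge1$ and $L_k=L\cap[k]$. There is a random map $\rho\colon G_L\to G_{L_k}$ with $\rho(c)=c$ such that, for all $g,h\in G_L$,*
$$\Pr[\rho(gh)\ne\rho(g)\rho(h)]\le13/k.$$

*Proof:* Define $\tau$ on the union of the factors $B_p$ as follows. For $p\le k$, it is the inclusion into $G_{L_k}$. For $p>k$, it is a uniformly chosen map from Lemma 14. These maps agree on $C$, and all satisfy (4).

Each $g\in G_L\setminus C$ has a reduced factorization $g=b_1\cdots b_n$, where $b_j\in B_{p_j}\setminus C$ and $p_j\ne p_{j+1}$. It is unique up to moving elements of $C$ between adjacent factors [15, Chapter I, §1.2]. Put $\rho(g)=\tau(b_1)\cdots\tau(b_n)$, and let $\rho$ fix $C$. By (4), $\rho$ is well defined and commutes with left and right multiplication by $C$.

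We prove the bound by induction on the total length of $g$ and $h$. If either lies in $C$, or if the last factor $b$ of $g$ and the first factor $b'$ of $h$ lie in different groups $B_p$, then $\rho(gh)=\rho(g)\rho(h)$ always. Otherwise $b,b'\in B_p$ for some $p$. Write $g=g_1b$ and $h=b'h_1$.

If $bb'\notin C$, then $\rho(gh)=\rho(g_1)\tau(bb')\rho(h_1)$. Failure requires $\tau(bb')\ne\tau(b)\tau(b')$. This is impossible for $p\le k$, and has probability at most $13/p$ for $p>k$.

If $bb'=c'\in C$, then (4) gives $\tau(b)\tau(b')=c'$. Thus $\rho(g)\rho(h)=\rho(g_1c')\rho(h_1)$ and $gh=(g_1c')h_1$, so the induction hypothesis applies. □

We use two published results about hyperbolic groups.

- An amalgam of two hyperbolic groups over an infinite cyclic subgroup that is malnormal in one of them is hyperbolic (Kharlampovich and Myasnikov [11]).
- In a fixed hyperbolic group, with or without torsion, solvability of finite systems of equations with constants is in PSPACE (Ciobanu and Elder [7, Theorems A and B]).

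*Proof of Theorem 5:* Let $L$ be a recursively enumerable, undecidable set of odd primes, and put $G=G_L$. This group is recursively presented. It is not finitely generated, being the increasing union of the proper subgroups $G_{L_k}$. The conjunction $x=c\wedge xx=x$ shows that $\Gamma$ is not locally refutable.

For an odd prime $p$, consider the sentence
$$\exists x_1,\dots,x_p.\ \ x_1^p=\dots=x_p^p=e\ \wedge\ x_1\cdots x_p=c.$$
It holds if $p\in L$. In free products and amalgams, elements of finite order are conjugate into a factor [15]. So if $p\notin L$, then $G$ has no element of order $p$, and the sentence is false. Hence $\mathrm{CSP}(\Gamma)$ is undecidable.

Each $B_p$ is virtually free, and so hyperbolic. We check that $C$ is malnormal in $B_p$. If $gCg^{-1}\cap C$ is non-trivial, then $g$ preserves the axis of $c$ in the Bass–Serre tree of the free product. The stabilizer of this axis acts faithfully on it, since edge stabilizers are trivial. It contains no reflection, since $B_p$ has no element of order two. It is therefore infinite cyclic, and it equals $C$ because $x_1\cdots x_p$ is not a proper power. By [11] and induction, each $G_{L_k}$ is hyperbolic.

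Given $\varepsilon$, fix $k>13/\varepsilon$. The finite set $L_k$ is built into the following algorithm. On an input with $m$ clauses, accept if some assignment in $G_{L_k}$ violates fewer than $\varepsilon m$ of them. This is decidable in PSPACE: run through all choices of more than $(1-\varepsilon)m$ clauses and of one atom in each, and apply [7].

If the algorithm accepts, then the promise implies that the input is true, because $G_{L_k}\le G$. Conversely, let $a$ satisfy all clauses in $G$, and choose a true atom in each clause. By Lemma 15, the assignment $\rho\circ a$ violates at most $13m/k<\varepsilon m$ of the chosen atoms in expectation. Hence the algorithm accepts. □

Finally, one arbitrary predicate can destroy the conclusion of Theorem 3, even over the integers. The argument is a diagonalization in the style of Fortnow's oracle against the PCP theorem [10].

**Proposition 16.** *There is $X\subseteq\mathbb Z$ such that, for $\Gamma=(\mathbb Z;+,\cdot,1,X)$, the problem $\mathrm{CSP}(\Gamma)$ has no polynomial-time many-one reduction to any $\mathrm{Gap}_{q,\varepsilon}(\Gamma)$.*

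*Proof:* Enumerate the triples $(f,q,\varepsilon)$ with $f$ computable in polynomial time. We maintain disjoint finite sets of *protected* and *deleted* integers. In the end, $X$ consists of the integers that are never deleted.

At the stage for $(f,q,\varepsilon)$, choose $N>1/\varepsilon$ distinct positive integers $n_1,\dots,n_N$ outside both sets. Let $\Phi$ be a primitive positive sentence saying that all of them lie in $X$.

Suppose that $f(\Phi)$ has the required form, with $m$ clauses, and is true when $X$ is the set of integers not yet deleted. Fix a satisfying assignment and one true atom in each clause. Some $n_i$ is the argument of at most $m/N$ of the chosen $X$-atoms. Delete it, and protect all other arguments of chosen $X$-atoms. In the final structure $\Phi$ is false, but the fixed assignment violates fewer than $\varepsilon m$ clauses of $f(\Phi)$.

In all other cases, protect every $n_i$. Then $\Phi$ is true in the final structure. Its image $f(\Phi)$ is not a positive instance, since further deletions cannot make it true. □

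## 5 Conclusion

The completeness theorem of [5] survives the introduction of a constant gap over every admissible structure that is not locally refutable. This covers rings and virtually solvable groups with constants, ordered, valued and differential fields, and the real exponential field. It does not survive over all groups: for the group of Theorem 5, any constant gap takes the problem from undecidable to PSPACE.

We have not characterized the structures over which the PCP theorem holds. In particular, we do not know whether it holds over all amenable groups, since Lemma 8 needs amenability throughout a variety (see [12] for background on varieties). Nor do we know whether a group as in Theorem 5 can be finitely generated.
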